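# On the Dispersion of the Asymmetric Broadcast Channel: A Matching Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order capacity region of the discrete memoryless asymmetric broadcast channel, that is, the broadcast channel with degraded message sets. The result holds for every finite channel and every error probability in $(0,1)$, at each boundary point where the common rate is positive and the sum rate is below the capacity of the receiver that decodes both messages. Outside an explicit null set of channels, the restriction on the sum rate is unnecessary, and an example shows that it cannot be dropped for all channels. We assume no ordering of the receivers, no positivity of the channel, no uniqueness of the auxiliary distribution and no smoothness of the boundary. The region is described by a $3\times3$ dispersion matrix and is achieved by constant-composition superposition coding. At boundary points where neither receiver operates at its capacity, we also find the exact tradeoff among the individual and joint error probabilities. The converse rests on a rigidity theorem for the Körner–Marton entropy inequality.

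## I. Introduction

In the *asymmetric broadcast channel* (ABC), a sender transmits two messages over a memoryless channel $W(y,z|x)$. Receiver 1 observes $Y^n$ and decodes both. Receiver 2 observes $Z^n$ and decodes only the second, or common, message. Körner and Marton [1] showed that the capacity region consists of the pairs satisfying
$$R_1\le I(X;Y|U),\qquad R_2\le I(U;Z),\qquad R_1+R_2\le I(X;Y) \tag{1}$$
for some Markov chain $U-X-(Y,Z)$. Their theorem requires no relation between the two receivers.

For a point-to-point channel, the backoff from capacity at a fixed error probability is governed by one variance, the dispersion [2]–[4]. Tan and Kosut [5] proposed that in networks this role belongs to a *dispersion matrix*. They established this for Slepian–Wolf coding and gave inner bounds for the multiple-access channel and the ABC. They left the converses open, and suggested that the ABC might require a stronger form of entropy and image size characterization [5, Sec. V].

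The obstacle is the auxiliary variable. In the usual converse, $U$ contains past outputs of one receiver and future outputs of the other. This identifies the means of the log-likelihoods of a code, but gives no information about their fluctuations. We show that a nearly optimal code must also have the fluctuations of a superposition code.

### A. Summary of Main Results

1. Theorem 1 gives the second-order region of every ABC at each boundary point with $R_2^*>0$ and $R_1^*+R_2^*<C_1$, where $C_j$ is the capacity to receiver $j$. Unless the channel is *tied* (Definition 3), it covers all boundary points with $R_2^*>0$. Almost every pair of marginal channels is untied.
2. Theorem 2 treats separate constraints on the two receivers' error probabilities, a harder formulation also raised in [5]. It applies when $0<R_2^*<C_2$ and $R_1^*+R_2^*<C_1$.
3. Theorem 3 is the main tool. If an input nearly maximizes $H(Y^n)-\lambda H(Z^n)$ for its average marginal, with $\lambda>1$, then the average of $H(Z_i|(Z_j)_{j\ne i})$ nearly equals $H(Z^n)/n$. The estimate does not depend on $n$ and holds for every finite channel.

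### B. Related Work

The strong converse for the ABC follows from the two-channel image size theorem [6], [7, Chs. 15–16], and Oohama [8] proved an exponential version. For degraded channels, Liu, van Handel and Verdú [9] obtained an outer bound with an $O(\sqrt n)$ remainder. These results do not identify the second-order coefficient. We use the local formulation of Nomura and Han [10]. Tangent directions to the capacity region enter as they do in Scarlett and Tan [11].

The closest exact result is Tan's characterization for the scalar Gaussian broadcast channel [12], which is degraded. Yavas and Tan [13] proved a matching converse for weighted sum rates of a broad class of discrete multiple-access channels, and Zhou [14] solved the discrete Wyner–Ziv problem. Cao [15] developed second-order image bounds and applied them to source coding and secret keys. That work also uses small total correlation to obtain a conditional normal approximation.

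Our proof borrows differentiation with respect to an erasure probability from EXIT analysis [16], the notion of erasure entropy from [17], and conditioning on a sparse set of coordinates from [18]. The main new step is the endpoint estimate (10).

### C. Paper Organization

Section II states and interprets the results. Section III lists open problems, and Section IV contains the proofs. Auxiliary facts are proved in the appendices.

### D. Notation

Alphabets are finite, logarithms are natural, and vector inequalities are componentwise. We write $Y_S=(Y_i)_{i\in S}$ and $Z_{\sim i}=(Z_j)_{j\neq i}$. The symbol $P(A|B)$ denotes the conditional mass function of $A$ given $B$, evaluated at $(A,B)$. Random index sets are independent of the channel variables, and quantities such as $P(Y_S)$ and $H(Y_S)$ are computed for each fixed value of the set. The notation $o_P$ refers to convergence in probability.

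For any conditional mass function $Q$, Markov's inequality gives
$$\mathsf P\Big(\log\frac{Q(A|B)}{P(A|B)}>r\Big)\le e^{-r}. \tag{2}$$
Taking $Q$ uniform shows that each moment of $\log P(A|B)$ is bounded in terms of the alphabet size of $A$ alone. All moment bounds below come from this fact.

We also use the Efron–Stein inequality [19, Thm. 3.1]. If $f$ is a function of independent variables $\omega_1,\dots,\omega_n$, and $f_i$ is any function of them not involving $\omega_i$, then
$$\operatorname{Var}f\le\sum_i\mathsf E(f-f_i)^2. \tag{3}$$

## II. Dispersion of the Asymmetric Broadcast Channel

### A. Definitions

Let $W_1(y|x)$ and $W_2(z|x)$ be the marginals of $W$, with capacities $C_1$ and $C_2$. An $(n,M_1,M_2)$-code consists of an encoder $[M_1]\times[M_2]\to\mathcal X^n$ and decoders $\mathcal Y^n\to[M_1]\times[M_2]$ and $\mathcal Z^n\to[M_2]$. The message pair is uniform. The *error triple* lists the probabilities that receiver 1 errs, that receiver 2 errs, and that at least one errs.

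**Definition 1.** For a distribution $p=p_{UX}$, let
$$\mathbf i(U,X,Y,Z)=\Big(\log\frac{W_1(Y|X)}{p(Y|U)},\ \log\frac{p(Z|U)}{p(Z)},\ \log\frac{W_1(Y|X)}{p(Y)}\Big).$$
Its mean is $\mathbf I(p)=(I(X;Y|U),I(U;Z),I(X;Y))$. The *dispersion matrix* is
$$\mathbf V(p)=\mathsf E\,\operatorname{Cov}(\mathbf i\,|\,U,X).$$

The set of triples $(p_X,\mathbf I(p),\mathbf V(p))$ is compact, and $|\mathcal U|\le|\mathcal X|+6$ suffices to exhaust it (Appendix A). Put
$$\mathscr I=\{\mathbf a\in\mathbb R^3:\mathbf a\le\mathbf I(p)\text{ for some }p\}.$$
This set is closed. It is convex because a time-sharing variable can be included in $U$.

Fix a *boundary point* $(R_1^*,R_2^*)$, meaning a point of the capacity region at which the two rates cannot both be increased. Then $\mathbf R^*=(R_1^*,R_2^*,R_1^*+R_2^*)$ lies on the boundary of $\mathscr I$. Define the optimal distributions and the tangent cone by
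$$\mathscr P^*=\{p:\mathbf I(p)\ge\mathbf R^*\},\qquad \mathscr T=\operatorname{cl}\bigcup_{s>0}s(\mathscr I-\mathbf R^*).$$
The normal cone is $\mathscr N=\{\mathbf w\ge\mathbf 0:\mathbf w\cdot\mathbf I(p)\le\mathbf w\cdot\mathbf R^*\text{ for all }p\}$. By convex duality, $\mathbf t\in\mathscr T$ if and only if $\mathbf w\cdot\mathbf t\le0$ for all $\mathbf w\in\mathscr N$.

**Definition 2.** Let $L=(L_1,L_2)\in\mathbb R^2$, where we require $L_1\ge0$ throughout if $R_1^*=0$. Write $\mathbf L=(L_1,L_2,L_1+L_2)$. A triple $\mathbf e\in[0,1]^3$ is *achievable at $L$* if some sequence of codes satisfies
$$\log M_j\ge nR_j^*+\sqrt n\,L_j-o(\sqrt n),\qquad j=1,2, \tag{4}$$
and has error triples at most $\mathbf e+o(1)$. The *second-order region* $\mathscr L(\epsilon)$ is the set of $L$ at which $(\epsilon,\epsilon,\epsilon)$ is achievable. This is the usual constraint on the joint error probability.

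**Definition 3.** The channel is *tied* if $I(U;Z)\le I(U;Y)$ for every $p$ with $I(X;Y)=C_1$, and some such $p$ has $I(U;Z)=I(U;Y)>0$.

For $\mathbf G\sim\mathcal N(\mathbf 0,\mathbf V)$, possibly degenerate, define
$$\mathscr S(\mathbf V,\epsilon)=\{\mathbf z:\mathsf P(\mathbf G\le\mathbf z)\ge1-\epsilon\},$$
$$\mathbf E(\mathbf V,\mathbf z)=\mathbf 1-\big(\mathsf P(G_1\ge z_1,G_3\ge z_3),\ \mathsf P(G_2\ge z_2),\ \mathsf P(\mathbf G\ge\mathbf z)\big).$$
Let $\mathscr G(L)$ be the compact set of $\mathbf e\in[0,1]^3$ such that, for every $\eta>0$, there are $p\in\mathscr P^*$ and $\mathbf t\in\mathscr T$ with
$$\mathbf E(\mathbf V(p),\mathbf L-\mathbf t-\eta\mathbf 1)\le\mathbf e+\eta\mathbf 1. \tag{5}$$

### B. Main Results and Interpretation

**Theorem 1 (Second-Order Region of the ABC).** *Let $R_2^*>0$. Suppose that $R_1^*+R_2^*<C_1$ or that the channel is not tied. Then for every $\epsilon\in(0,1)$,*
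$$\mathscr L(\epsilon)=\Big\{L:\ \mathbf L\in\operatorname{cl}\bigcup_{p\in\mathscr P^*}\big(\mathscr T-\mathscr S(\mathbf V(p),\epsilon)\big)\Big\}. \tag{6}$$

**Theorem 2 (Individual Error Probabilities).** *Let $0<R_2^*<C_2$ and $R_1^*+R_2^*<C_1$. A triple $\mathbf e\in[0,1]^3$ is achievable at $L$ if and only if $\mathbf e\ge\mathbf e'$ for some*
$$\mathbf e'\in\operatorname{conv}\big(\mathscr G(L)\cup\{(0,1,1),(1,0,1)\}\big).$$

#### 1) Discussion of the theorems

The direct part of Theorem 1 is the constant-composition bound indicated in [5, Sec. IV], with $p$ allowed to vary with $n$. The new assertion is that no code does better. If $\mathscr N$ is a single ray, spanned by $\mathbf w$, then (6) becomes
$$(w_1+w_3)L_1+(w_2+w_3)L_2\le-\inf_{p\in\mathscr P^*}\ \inf_{\mathbf z\in\mathscr S(\mathbf V(p),\epsilon)}\mathbf w\cdot\mathbf z.$$
Thus a multivariate Gaussian can appear at smooth boundary points, whereas in Slepian–Wolf coding it appears only at corners.

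The convex hull in Theorem 2 arises because different common messages may use different codes. The two extra points correspond to serving only one receiver.

#### 2) An example with three active constraints

Let $W_1$ be a binary erasure channel with erasure probability $\varrho$, and let $W_2$ be an independent binary symmetric channel with crossover probability $\zeta\in(0,\frac12)$. Write $\bar q=1-q$ and $q*\zeta=q\bar\zeta+\bar q\zeta$, and let $h_{\rm b}$ be the binary entropy. By Mrs. Gerber's lemma [20], $\mathscr I$ consists of the vectors dominated by
$$\big(\bar\varrho\,h_{\rm b}(q),\ \log2-h_{\rm b}(q*\zeta),\ \bar\varrho\log2\big),\qquad 0\le q\le\tfrac12.$$

Assume $4\zeta\bar\zeta<\varrho<h_{\rm b}(\zeta)/\log2$. Along this curve, $I(U;Z)-I(U;Y)$ is negative at $q=0$ and positive just below $q=\frac12$. The channel is therefore untied, and neither receiver is less noisy than the other. At a zero $q\in(0,\frac12)$ of the difference, all three constraints in (1) are active.

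Strict convexity in Mrs. Gerber's lemma forces $p(X=1|U)\in\{q,\bar q\}$ on $\mathscr P^*$. With $\ell=\log\frac{1-q*\zeta}{q*\zeta}$, we obtain $V_{12}=V_{23}=0$ and
$$V_{11}=\varrho\bar\varrho(q\log^2q+\bar q\log^2\bar q),\quad V_{13}=\varrho\bar\varrho\,h_{\rm b}(q)\log2,\quad V_{33}=\varrho\bar\varrho\log^22,\quad V_{22}=\zeta\bar\zeta\ell^2.$$
Put $\lambda=\bar\varrho\log(\bar q/q)/((1-2\zeta)\ell)$. Then $\mathscr T=\{t_1+\lambda t_2\le0,\ t_3\le0\}$, and $L\in\mathscr L(\epsilon)$ exactly when
$$\max_{t\in\mathbb R}\ \mathsf P(G_2\ge L_2-t)\,\mathsf P(G_1\ge L_1+\lambda t,\ G_3\ge L_1+L_2)\ge1-\epsilon.$$

#### 3) Tied channels

For each $W_1$, the channels $W_2$ that produce a tie form a Lebesgue-null set. For a tied channel, (6) can fail on the face $R_1+R_2=C_1$. Both statements are proved in Appendix B.

## III. Discussion and Open Problems

At the points covered by Theorem 1, the single-letter auxiliary variable of the capacity formula also determines the second-order term. The proof replaces an ordering of the receivers by the strict inequality $w_2>w_1$ between the weights of a supporting plane.

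We have not characterized the sum-rate face of a tied channel, where this inequality can fail, and we have not treated $R_2^*=0$. Our remainder is $o(\sqrt n)$ at a fixed boundary point. Its true order, and its uniformity along the boundary, remain open.

## IV. Proofs

### A. A Preliminary Result

Let $X^n$ be any random input, with outputs $(Y^n,Z^n)$. Let $Q_X$ be its average marginal, and let $Q_Y,Q_Z$ be the corresponding output laws. In Sections IV-A and IV-B, every single-letter chain $U-X-(Y,Z)$ has $X\sim Q_X$. Fix $\lambda>1$ and put
$$h_Y=\tfrac1nH(Y^n),\qquad h_Z=\tfrac1nH(Z^n),\qquad\Gamma=\max_U\,[H(Y|U)-\lambda H(Z|U)].$$
We call $X^n$ *$\Delta$-extremal* if
$$h_Y-\lambda h_Z\ge\Gamma-\Delta. \tag{7}$$
Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and let $S_s=\{i:\xi_i\le s\}$. Define the nonincreasing functions
$$a(s)=\frac1n\sum_i\mathsf E\,H(Y_i|Y_{S_s\setminus i}),\qquad b(s)=\frac1n\sum_i\mathsf E\,H(Z_i|Z_{S_s\setminus i}). \tag{8}$$

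**Theorem 3 (Rigidity Theorem).** *There is a constant $c$, depending only on $\lambda>1$ and the alphabet sizes, such that every $\Delta$-extremal input with $0<\Delta<\frac12$ satisfies*
$$\int_0^1\big(|a(s)-h_Y|+|b(s)-h_Z|\big)\,ds\le c\Delta, \tag{9}$$
$$b(1)=\frac1n\sum_iH(Z_i|Z_{\sim i})\ge h_Z-\frac{c}{\log(1/\Delta)}. \tag{10}$$

Estimate (9) allows a sudden drop near $s=1$. Such a drop does occur in $a$ when receiver 1 is just able to decode. Estimate (10) rules it out for receiver 2.

We begin with an interpolation. For $s,t\ge0$ with $s+t\le1$, put $S'_t=\{i:\xi_i>1-t\}$ and
$$F(s,t)=\tfrac1n\,\mathsf E\,H(Y_{S_s},Z_{S'_t}).$$
Let $K$ be an independent uniform index and set $(X,Y,Z)=(X_K,Y_K,Z_K)$. Let $U_{s,t}$ consist of $K$, the sets $S_s\setminus K$ and $S'_t\setminus K$, and the observations $Y_{S_s\setminus K}$ and $Z_{S'_t\setminus K}$. By memorylessness, $U_{s,t}-X-(Y,Z)$ is a Markov chain.

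If each coordinate is given its own probabilities $(s_i,t_i)$, then $F$ is affine in each pair. Differentiating and summing over coordinates gives
$$f:=\partial_sF=H(Y|U_{s,t}),\qquad g:=\partial_tF=H(Z|U_{s,t}). \tag{11}$$
In particular,
$$f(s,t)\le f(s,0)=a(s),\qquad g(s,t)\le g(0,t)=b(t),\qquad \int_0^1a=h_Y,\qquad\int_0^1b=h_Z.$$
The next lemma is the Körner–Marton single-letterization [6], [7], applied after erasing some of the $Y_i$.

**Lemma 4.** *For each $\theta\in(0,1]$ there are $U$ and $\sigma\ge0$ with*
$$\frac1\theta\int_0^\theta a=H(Y|U)+\frac\sigma\theta,\qquad h_Z=H(Z|U)+\sigma. \tag{12}$$
*If (7) holds and $\theta\lambda>1$, then $\sigma\le\Delta/(\lambda-1/\theta)$.*

*Proof.* Take $U=U_{\theta\Theta,1-\Theta}$, with $\Theta$ independent and uniform on $[0,1]$. Integrating (11) along the segment from $(0,1)$ to $(\theta,0)$ gives
$$\int_0^\theta a-h_Z=\theta H(Y|U)-H(Z|U).$$
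Set $\sigma=h_Z-H(Z|U)$, which is nonnegative because $g(s,t)\le b(t)$. This proves (12). Since $\frac1\theta\int_0^\theta a\ge h_Y$, we have
$$\Gamma\ge H(Y|U)-\lambda H(Z|U)\ge h_Y-\lambda h_Z+(\lambda-1/\theta)\sigma,$$
and (7) gives the last claim. ∎

*Proof of Theorem 3.* The construction in Lemma 4 with $\theta=1$ gives
$$\int_0^1[a(s)-f(s,1-s)]\,ds=\int_0^1[b(1-s)-g(s,1-s)]\,ds=\sigma=O(\Delta), \tag{13}$$
and both integrands are nonnegative.

Let $\chi(s)=a(s)-\lambda b(1-s)$. Since $f-\lambda g\le\Gamma$, we have $\chi(s)-\Gamma\le a(s)-f(s,1-s)$. Also $\int(\chi-\Gamma)\ge-\Delta$. Hence $\int|\chi-\Gamma|\le2\sigma+\Delta$. Both summands of $\chi$ are nonincreasing, so
$$|\chi(s)-\chi(s')|=|a(s)-a(s')|+\lambda|b(1-s)-b(1-s')|.$$
Integrating over $s,s'$ and applying Jensen's inequality proves (9).

We turn to (10). By (9), (11) and (13), uniformly in $s$,
$$F(s,1-s)-h_Z=s(h_Y-h_Z)+O(\Delta). \tag{14}$$
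We bound the left side in a second way. Define an auxiliary variable that contains *all* the other outputs of receiver 2:
$$\tilde U_s=(K,\ S_s\setminus K,\ Y_{S_s\setminus K},\ Z_{\sim K}).$$
Put $\varphi(s)=H(Y|Z,\tilde U_s)$ and $\psi(s)=H(Z|Y,\tilde U_s)$. For each set $S$,
$$H(Y_S,Z_{S^c})-H(Z^n)=H(Y_S|Z^n)-H(Z_S|Y_S,Z_{S^c}).$$
Average over $S=S_s$. Differentiation as in (11) shows that the first term on the right has mean $n\int_0^s\varphi$. By the chain rule, the subtracted term is at least $\sum_{i\in S}H(Z_i|Y_S,Z_{\sim i})$, which has mean $ns\psi(s)$. Writing $\bar\varphi(s)=\frac1s\int_0^s\varphi$ and using (14), we get
$$H(Y|\tilde U_s)-H(Z|\tilde U_s)=\varphi(s)-\psi(s)\ge h_Y-h_Z-[\bar\varphi(s)-\varphi(s)]-O(\Delta/s). \tag{15}$$

Since $s\bar\varphi'(s)=\varphi(s)-\bar\varphi(s)$,
$$\int_{\sqrt\Delta}^1[\bar\varphi(s)-\varphi(s)]\,\frac{ds}s=\bar\varphi(\sqrt\Delta)-\bar\varphi(1)\le\log|\mathcal Y|.$$
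So there is an $s\in[\sqrt\Delta,1]$ at which $\bar\varphi(s)-\varphi(s)\le2\log|\mathcal Y|/\log(1/\Delta)$. For this $s$ we also have
$$H(Y|\tilde U_s)-\lambda H(Z|\tilde U_s)\le\Gamma\le h_Y-\lambda h_Z+\Delta.$$
Subtracting this from (15) and dividing by $\lambda-1$ gives
$$H(Z|\tilde U_s)\ge h_Z-O\big(1/\log(1/\Delta)\big).$$
Finally, $b(1)\ge H(Z|\tilde U_s)$. ∎

By monotonicity, (9) implies, for $0<s<1$,
$$a(s)\le h_Y+\frac{c\Delta}s,\qquad a(1-s)\ge h_Y-\frac{c\Delta}s,\qquad b(s)\le h_Z+\frac{c\Delta}s. \tag{16}$$

### B. Normal Approximation for Nearly Extremal Sets

Now let $X^n$ be uniform on a subset $\mathcal A$ of the type class of $Q_X$. Both may depend on $n$. Set
$$\tau=n^{-1/4},\qquad\delta=n^{-1/3},\qquad S=S_{1-\delta},\qquad\mathbf d=(1,-1,0).$$
For $J\subset[n]$, let $\jmath(J)=\log\big[\prod_{i\in J}W_1(Y_i|X_i)/P(Y_J)\big]$. Define
$$\mathbf A=\Big(\jmath(S),\ \log\frac{P(Z^n)}{Q_Z^n(Z^n)},\ \log\frac{W_1^n(Y^n|X^n)}{Q_Y^n(Y^n)}\Big),$$
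$$\mathbf h=\big(h_Y-H(Y|X),\ H(Q_Z)-h_Z,\ I(X;Y)\big).$$
Given $X^n$, the variables $\omega_i=(\xi_i,Y_i,Z_i)$ are independent. Applying (3), with $f_i$ obtained by deleting coordinate $i$, gives
$$\mathsf E\operatorname{Var}(\jmath(S_s)|X^n)=O(sn),\qquad\mathsf E\operatorname{Var}(A_j|X^n)=O(n). \tag{17}$$

Call a sequence of sets $\mathcal A$ *homogeneous* if the following two conditions hold.

- **(H1)** The conditional means, given $X^n$, of $A_1,A_2,A_3,\jmath(S_\tau)$ and $\jmath(S_{\tau+\delta})$ have variance $o(n)$.
- **(H2)** There are deterministic matrices $\boldsymbol\Sigma_n$ with $\mathsf E\|\operatorname{Cov}(\mathbf A|X^n)-\boldsymbol\Sigma_n\|=o(n)$.

**Lemma 5.** *Every sequence of nonempty sets $\mathcal A_0$, each inside a type class, has homogeneous subsets $\mathcal A$ with $|\mathcal A|\ge n^{-O(1)}|\mathcal A_0|$.*

*Proof.* Form the five statistics in (H1) using $\mathcal A_0$. They are almost surely $O(n\log n)$. Label each word by the integer parts of their conditional means and of the entries of $\operatorname{Cov}(\mathbf A|X^n)$. There are $n^{O(1)}$ labels. Let $\mathcal A$ be the largest label class.

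Passing to $\mathcal A$ leaves $A_3$ unchanged and changes each other statistic by $\pm\log(P'/P)$, where $P'$ and $P$ are the new and old laws of the relevant outputs. We have $P'/P\le n^{O(1)}$, and (2) controls the lower tail. So each change has $L^2$ norm $O(\log n)$ under the new law. The old conditional means and covariances are constant on $\mathcal A$ to within $1$, which proves (H1). By Cauchy–Schwarz and (17), the conditional covariance changes by $O(\sqrt n\log n)$ in $L^1$, which proves (H2). ∎

**Proposition 6.** *Let $\mathcal A$ be homogeneous, and let $X^n$ be $\Delta$-extremal with $\Delta=O(n^{-1/2}\log^2n)$. Put $\mathbf G_n=(\mathbf A-\mathsf E\mathbf A)/\sqrt n$. There are distributions $p_n,p_n'$ and numbers $\sigma_n\ge0$ with the following properties.*

*(a) $\mathbf I(p_n)=\mathbf h+o(1)$. Along any subsequence on which $\mathbf V(p_n)\to\mathbf V$, the vector $\mathbf G_n$ converges in law to $\mathcal N(\mathbf 0,\mathbf V)$.*

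*(b) We have*
$$(\jmath([n]),A_2,A_3)\le n\big(\mathbf I(p_n')+\sigma_n\mathbf d\big)+\sqrt n\,\mathbf G_n+o_P(\sqrt n)\mathbf 1. \tag{18}$$

*Proof of (a).* Let $T$ contain each index independently with probability $\tau$, independently of $S$. Subadditivity of entropy gives
$$\frac1n\sum_i\mathsf E\,H(Y_i|X_T)\ge\frac1n\mathsf E\,H(Y^n|X_T)\ge h_Y-\tau\log|\mathcal X|, \tag{19}$$
and likewise for $Z$.

By (16), the average conditional entropy of $Y_i$ given $Y_{(T\cap S)\setminus i}$ is $a(\tau(1-\delta))\le h_Y+o(1)$. We refine this conditioning in two ways. Adding $X_T$ gives the conditional law $P(Y_i|X_T)$. Adding $Y_{S\setminus i}$ gives $P(Y_i|Y_{S\setminus i})$. By (19) and (16), each refinement lowers the average entropy by only $o(1)$.

The same holds when $Z_{T\setminus i}$ is refined by $X_T$ or by $Z_{\sim i}$. For the latter we use (10).

Lemma 9 in Appendix A, applied with a uniform index and the random sets included in the conditioning, now gives
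$$\frac1n\sum_i\mathsf E\Big[\log^2\frac{P(Y_i|Y_{S\setminus i})}{P(Y_i|X_T)}+\log^2\frac{P(Z_i|Z_{\sim i})}{P(Z_i|X_T)}\Big]=o(1). \tag{20}$$
Fix a deterministic $T$ for which (20) holds. Let $p_n$ be the law of $(U,X_K)$ with $U=(K,X_T)$. By (20),
$$H(Y|U)=a(1-\delta)+o(1)=h_Y+o(1),\qquad H(Z|U)=b(1)+o(1)=h_Z+o(1).$$
Thus $\mathbf I(p_n)=\mathbf h+o(1)$.

Using the information density of $p_n$, define
$$\mathbf B=\sum_{i=1}^n\mathbf i\big((i,X_T),X_i,Y_i,Z_i\big).$$
Given $X^n$, this is a sum of independent vectors, and $\mathsf E\operatorname{Cov}(\mathbf B|X^n)=n\mathbf V(p_n)$. We have $A_3=B_3$ and
$$A_2-B_2=\log\frac{P(Z^n)}{\prod_iP(Z_i|X_T)},$$
$$B_1-A_1=\log\frac{P(Y_S)}{\prod_{i\in S}P(Y_i|X_T)}+\sum_{i\notin S}\log\frac{W_1(Y_i|X_i)}{P(Y_i|X_T)}.$$
The last sum has expected conditional variance $O(\delta n)$. Deleting coordinate $i$ changes each of the other two logarithms either by zero or by the corresponding logarithm in (20). Hence (3) gives
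$$\mathsf E\operatorname{Var}(A_j-B_j|X^n)=o(n),\qquad j=1,2,3. \tag{21}$$

By (21) and (H1),
$$\mathbf G_n=\frac{\mathbf B-\mathsf E[\mathbf B|X^n]}{\sqrt n}+o_P(1).$$
By (17), (21) and (H2), $\operatorname{Cov}(\mathbf B|X^n)$ is within $o(n)$ of $\boldsymbol\Sigma_n$ in $L^1$. It is therefore within $o(n)$ of its own mean $n\mathbf V(p_n)$. The expected sum of the third absolute moments of the summands is $O(n)$. Lyapunov's central limit theorem, applied conditionally on $X^n$ to each linear functional, completes the proof.

*Proof of (b).* By (2), with probability at least $1-1/n$ we have $P(Y_{S^c}|Y_S)\ge P(Y_{S^c}|Y_{S_\tau})/n$. On this event,
$$\jmath([n])\le A_1+\jmath(S_\tau\cup S^c)-\jmath(S_\tau)+\log n.$$
The set $S_\tau\cup S^c$ has the law of $S_{\tau+\delta}$. By (17) and (H1), the second and third terms on the right have variance $o(n)$. Also $\mathsf E\jmath(S_s)=n\int_0^sa-nsH(Y|X)$. Therefore
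$$\jmath([n])\le A_1-\mathsf EA_1+n\Big[\int_0^{1-\delta}a+\int_\tau^{\tau+\delta}a-H(Y|X)\Big]+o_P(\sqrt n). \tag{22}$$

Put $\theta=1-\tau$. Since $\delta<\tau$, monotonicity and (16) give
$$\int_0^{1-\delta}a+\int_\tau^{\tau+\delta}a\le\int_0^\theta a+\tau a(\theta)+\delta[a(\tau)-a(\theta)]\le\frac1\theta\int_0^\theta a+\frac{2c\delta\Delta}\tau.$$
The last term is $o(n^{-1/2})$.

Take $p_n'$ and $\sigma_n$ from Lemma 4 with this $\theta$. Then $\sigma_n=O(\Delta)$, so $\sigma_n/\theta=\sigma_n+o(n^{-1/2})$. Substituting (12) into (22) proves the first coordinate of (18). In the other two coordinates, $\mathsf E\mathbf A$ equals $n(\mathbf I(p_n')+\sigma_n\mathbf d)$ exactly. ∎

### C. Proofs of Theorems 1 and 2

#### 1) Achievability

Let $\mathbf e\in\mathscr G(L)$ and $\eta>0$, and take $p,\mathbf t$ as in (5). Choose $s>0$ and $p'$ with $s(\mathbf I(p')-\mathbf R^*)\ge\mathbf t-\eta\mathbf 1$. Mix $p$ and $p'$ on disjoint auxiliary alphabets, giving $p'$ weight $s/\sqrt n$, and round the mixture to an $n$-type $\hat p_n$. Then $\mathbf V(\hat p_n)\to\mathbf V(p)$ and
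$$n\mathbf I(\hat p_n)\ge n\mathbf R^*+\sqrt n(\mathbf t-\eta\mathbf 1)-O(\log n)\mathbf 1.$$

Let $M_j=\lceil\exp(nR_j^*+\sqrt n(L_j-3\eta))\rceil$. Draw $M_2$ cloud centers independently and uniformly from the $U$-type class. For each, draw $M_1$ codewords independently and uniformly from its conditional type class.

Compare the three summed information densities of $\hat p_n$ with $\log M_1$, $\log M_2$ and $\log M_1M_2$, each increased by $c'\log n$. Receiver 1 seeks a unique pair passing the first and third tests, omitting the first if $M_1=1$. Receiver 2 seeks a unique center passing the second.

The uniform law on a type class, or on a conditional type class, is at most $n^{O(1)}$ times the corresponding product law. Under the product law, the relevant likelihood ratio of a wrong candidate has mean at most one. Here we use the first ratio for a wrong codeword in the correct cloud, the second for a wrong center, and the third for a codeword in a wrong cloud. For large $c'$, Markov's inequality and the union bound show that a wrong candidate passes with probability $o(1)$.

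For the transmitted pair, the summands are conditionally independent. Their sum has mean $n\mathbf I(\hat p_n)$ and covariance $n\mathbf V(\hat p_n)$, and their third moments total $O(n)$. By the central limit theorem, the ensemble error triple is at most
$$\mathbf E(\mathbf V(p),\mathbf L-\mathbf t-\eta\mathbf 1)+o(1)\le\mathbf e+\eta\mathbf 1+o(1). \tag{23}$$

#### 2) Converse

**Lemma 7.** *Under the hypotheses of Theorem 1, $\mathbf d\in\mathscr T$. Moreover, either some $\mathbf w\in\mathscr N$ has $w_2>w_1>0$, or every $\mathbf w\in\mathscr N$ has $w_1=0$.*

*Proof.* Take $p\in\mathscr P^*$ and replace $U$ by a constant. This shows that $\mathbf R^*+R_2^*\mathbf d\in\mathscr I$. Hence $\mathbf d\in\mathscr T$, and $w_2\ge w_1$ throughout $\mathscr N$.

If both alternatives fail, then $\mathscr N$ contains a vector $(\alpha,\alpha,\gamma)$ with $\alpha>0$. For every $p$ with $I(X;Y)=C_1$, we then have
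$$(\alpha+\gamma)C_1+\alpha[I(U;Z)-I(U;Y)]\le(\alpha+\gamma)(R_1^*+R_2^*).$$
A constant $U$ gives $R_1^*+R_2^*=C_1$. Thus $I(U;Z)\le I(U;Y)$ for all such $p$. Any $p\in\mathscr P^*$ attains equality and has $I(U;Z)\ge R_2^*>0$. So the channel is tied and the sum rate is $C_1$, contrary to the hypotheses. ∎

**Proposition 8.** *Assume the hypotheses of Theorem 1, and let $\mathbf e\in[0,1]^3$ have $e_1,e_2<1$. Suppose that, along a subsequence, there are codes satisfying (4) in which at least a fraction $1/n$ of the message pairs have conditional error triple at most $\mathbf e+o(1)$, uniformly over these pairs. Then $\mathbf e\in\mathscr G(L)$.*

*Proof.* **Step 1: One cloud.** Call these pairs good. For large $n$, each receiver decodes a good pair correctly with probability at least a constant $\kappa>0$. At least a fraction $\rho=n^{-1}(n+1)^{-|\mathcal X|}$ of all pairs are good and have codewords of one type $Q_X$.

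Each receiver's decoding sets are disjoint. Hence at most a fraction $\rho/2$ of all pairs have decoding sets $\mathcal B\subset\mathcal Y^n$ and $\mathcal D\subset\mathcal Z^n$ that violate one of
$$Q_Y^n(\mathcal B)\le\frac4{\rho M_1M_2},\qquad Q_Z^n(\mathcal D)\le\frac4{\rho M_2}. \tag{24}$$
Discard those pairs, and fix a common message that retains at least $\rho M_1/2$ good pairs of type $Q_X$. At most $1/\kappa$ of them can share a codeword. Keep one pair per codeword and apply Lemma 5.

We obtain a homogeneous set $\mathcal A$ with $\log|\mathcal A|\ge\log M_1-O(\log n)$, disjoint sets $(\mathcal B_x)_{x\in\mathcal A}$, and one set $\mathcal D$. Let $X^n$ be uniform on $\mathcal A$. Its error triple is at most $\mathbf e+o(1)$.

Outside an event of probability $3/n$,
$$\begin{aligned}Y^n\in\mathcal B_{X^n}&\ \Longrightarrow\ \jmath([n])\ge\log M_1-O(\log n)\ \text{ and }\ A_3\ge\log M_1M_2-O(\log n),\\ Z^n\in\mathcal D&\ \Longrightarrow\ A_2\ge\log M_2-O(\log n).\end{aligned} \tag{25}$$
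Indeed, disjointness gives $\mathsf P(Y^n\in\mathcal B_{X^n},\ \jmath([n])\le r)\le e^r/|\mathcal A|$. The analogous probabilities for $A_3$ and $A_2$ are at most $e^r\max_xQ_Y^n(\mathcal B_x)$ and $e^rQ_Z^n(\mathcal D)$, and (24) applies.

**Step 2: Entropies.** We claim that
$$\mathbf h\ge\mathbf R^*-O(n^{-1/2}\log^2n)\mathbf 1. \tag{26}$$
The third coordinate follows from (25) and Chebyshev's inequality.

For the others we use the blowing-up argument. By the bounded differences inequality [19, Thm. 6.2], if a set has product probability at least $\kappa/2$, then its Hamming neighborhood of radius $\sqrt n\log n$ has probability at least $1-1/n$ for large $n$. A ball of this radius has $\exp(O(\sqrt n\log^2n))$ points.

Each $y^n$ lies in at most that many of the enlarged sets $\mathcal B_x$. Fano's inequality for lists gives $H(X^n|Y^n)=O(\sqrt n\log^2n)$, which proves the first coordinate.

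Next let
$$\mathcal D'=\{z^n\in\mathcal D:-\log Q_Z^n(z^n)\le nH(Q_Z)+\sqrt n\log n\}.$$
By Chebyshev's inequality, $W_2^n(\mathcal D'|x)\ge\kappa/2$ for all $x\in\mathcal A$ and large $n$. By (24),
$$\log|\mathcal D'|\le nH(Q_Z)-\log M_2+O(\sqrt n\log n).$$
Enlarging $\mathcal D'$ gives $H(Z^n)\le\log|\mathcal D'|+O(\sqrt n\log^2n)$, which proves the second coordinate.

**Step 3: The case $w_2>w_1>0$.** Put $\lambda=w_2/w_1$, and let $\tilde p$ attain $\Gamma$. Then
$$w_1(\Gamma-h_Y+\lambda h_Z)=\mathbf w\cdot(\mathbf I(\tilde p)-\mathbf h)\le\mathbf w\cdot(\mathbf R^*-\mathbf h)\le O(n^{-1/2}\log^2n).$$
So Proposition 6 applies. By compactness, along a subsequence $(\mathbf I(p_n),\mathbf V(p_n))\to(\mathbf I(p),\mathbf V(p))$ for some $p$. By (26), $p\in\mathscr P^*$. Since $\mathscr T$ is a convex cone containing $\mathbf d$,
$$\mathbf t_n:=\sqrt n\big(\mathbf I(p_n')-\mathbf R^*+\sigma_n\mathbf d\big)\in\mathscr T.$$

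Fix $\eta>0$ and combine (4), (18) and (25). Outside an event of probability $o(1)$, success at receiver 1 implies coordinates 1 and 3 of
$$\mathbf G_n\ge\mathbf L-\mathbf t_n-\tfrac\eta2\mathbf 1, \tag{27}$$
and success at receiver 2 implies coordinate 2. The law of $\mathbf G_n$ converges to $\mathcal N(\mathbf 0,\mathbf V(p))$ in the Prokhorov metric. Hence (5) holds with $\mathbf t=\mathbf t_n$ for all large $n$ in the subsequence. No bound on $\mathbf t_n$ is needed.

**Step 4: The case $w_1=0$ throughout $\mathscr N$.** Lemma 4 with $\theta=1$ gives $\mathbf h=\mathbf I(p_n'')+\sigma_n\mathbf d$ with $0\le\sigma_n\le\log|\mathcal Z|$. By compactness and (26), along a subsequence $Q_X\to Q_X^\infty$, and some $p''$ with this input marginal satisfies
$$\mathbf I(p'')+\sigma\mathbf d\ge\mathbf R^*\qquad\text{for some }\sigma\ge0.$$
Independently erase its auxiliary variable, retaining it with probability $\beta=R_2^*/(R_2^*+\sigma)$. The resulting distribution $p$ has $I(U;Z)\ge R_2^*$ and
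$$I(X;Y|U)\ge\beta(R_1^*-\sigma)+(1-\beta)(R_1^*+R_2^*)=R_1^*.$$
Thus $p\in\mathscr P^*$ and $p_X=Q_X^\infty$.

Let $p_n^\circ$ and $p^\circ$ have $U=X$, with input laws $Q_X$ and $Q_X^\infty$. The proof of (25) also works with $A_2$ replaced by $A_2^\circ=\log[W_2^n(Z^n|X^n)/Q_Z^n(Z^n)]$. Given $X^n$, the pair $(A_2^\circ,A_3)$ is a sum of independent vectors, and its mean consists of the last two coordinates of $n\mathbf I(p_n^\circ)$. After centering and division by $\sqrt n$, it converges to a Gaussian whose covariance is the lower $2\times2$ block of $\mathbf V(p^\circ)$.

Start with $\mathbf t_n=\sqrt n(\mathbf I(p_n^\circ)-\mathbf R^*)$ and increase its first coordinate so that it tends to $+\infty$. The vector stays in $\mathscr T$, and the first Gaussian constraint becomes irrelevant.

- If some $\mathbf w\in\mathscr N$ has $w_2>0$, then $\mathbf w\cdot\mathbf I(p^\circ)\le\mathbf w\cdot\mathbf R^*\le\mathbf w\cdot\mathbf I(p)$ forces $I(X;Z|U)=0$ under $p$. Hence $p(Z|U)=W_2(Z|X)$ almost surely, and $\mathbf V(p)$ and $\mathbf V(p^\circ)$ have the same lower block.
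- Otherwise we may also send the second coordinate of $\mathbf t_n$ to $+\infty$. Only the $(3,3)$ entry then matters, and it is the same for $p$ and $p^\circ$.

In both cases (5) follows as in Step 3. ∎

#### 3) Completion of the proof of Theorem 1

If $(\epsilon,\epsilon,\epsilon)\in\mathscr G(L)$, choose from the ensemble in (23) a code whose joint error is at most the average. Letting $\eta\downarrow0$ slowly shows that $L\in\mathscr L(\epsilon)$.

Conversely, let $L\in\mathscr L(\epsilon)$. By Markov's inequality, at least a fraction $1/n$ of the message pairs have joint error at most $\epsilon+o(1)$. Proposition 8 gives $(\epsilon,\epsilon,\epsilon)\in\mathscr G(L)$.

It remains to identify this condition with (6). The union in (6) is closed under decreasing coordinates, so membership of $\mathbf L$ in its closure implies (5) for $\mathbf e=(\epsilon,\epsilon,\epsilon)$ and every $\eta$.

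For the reverse implication, let $v>0$ bound the diagonal entries of all $\mathbf V(p)$, and let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [19, Ch. 10] gives, for $r\ge0$,
$$\Phi^{-1}\big(\mathsf P(\mathbf G\ge\mathbf z-r\mathbf 1)\big)\ge\Phi^{-1}\big(\mathsf P(\mathbf G\ge\mathbf z)\big)+r/\sqrt v.$$
Thus (5) places $\mathbf L-(\eta+r)\mathbf 1$ in the union, where $r=\sqrt v\,[\Phi^{-1}(1-\epsilon)-\Phi^{-1}(1-\epsilon-\eta)]$. Let $\eta\downarrow0$. ∎

#### 4) Completion of the proof of Theorem 2

Point-to-point codes achieve $(0,1,1)$ because $R_1^*+R_2^*<C_1$, and $(1,0,1)$ because $R_2^*<C_2$. Combine these with the ensembles in (23), using the same message set sizes. For each $\mathbf e'$ in the stated convex hull, some mixture of $(n,M_1,M_2)$-codes then has error triple at most $\mathbf e'+\eta\mathbf 1+o(1)$. By Carathéodory's theorem, four codes suffice.

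Append a uniform index in $[n]$ to the common message and let it select among these codes, matching their weights to within $O(1/n)$. Since $C_1,C_2>0$, a header of length $O(n^{1/4})$ conveys the index reliably to both receivers. The header does not affect second-order rates. Letting $\eta\downarrow0$ proves achievability.

For the converse, let $\nu_n$ be the law of the conditional error triple of a uniform message pair. Pass to a subsequence on which $\nu_n$ converges weakly to some $\nu$. The mean of $\nu$ is at most $\mathbf e$.

Let $\tilde{\mathbf e}$ be in the support of $\nu$. Neighborhoods of $\tilde{\mathbf e}$ that shrink slowly enough have $\nu_n$-mass at least $1/n$. If $\tilde e_1,\tilde e_2<1$, Proposition 8 therefore gives $\tilde{\mathbf e}\in\mathscr G(L)$. Otherwise $\tilde e_3=1$, and $\tilde{\mathbf e}$ dominates $(1,0,1)$ or $(0,1,1)$. The mean of $\nu$ lies in the convex hull of its compact support, which proves the claim. ∎

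## Appendix A: Compactness and a Moment Lemma

If $p(u,x)W(y,z|x)>0$, each entry of $\mathbf i(u,x,y,z)$ is at most $\log\frac1{p(u,x)W(y,z|x)}$ in absolute value. Since $t\log^2t\to0$ as $t\downarrow0$, both $\mathbf I$ and $\mathbf V$ are continuous on the simplex for any fixed $\mathcal U$.

For fixed $p_X$, the entries of $\mathbf I$ and $\mathbf V$ are averages over $u$ of continuous functions of $p_{X|U=u}$, viewed as a distribution on the support of $p_X$. The support lemma [7, Ch. 15] preserves $k$ such averages using $k$ values of $U$. We need $|\mathcal X|-1$ averages for $p_X$, two for $H(Y|U)$ and $H(Z|U)$, and five for the entries of $\mathbf V$ other than $V_{33}$. Hence $|\mathcal U|\le|\mathcal X|+6$ suffices, and compactness follows.

**Lemma 9.** *Let $D=\log[P(A|B,C)/P(A|B)]$ and $\iota=I(A;C|B)$. Then $\mathsf ED^2\le c_A(\iota+\sqrt{2\iota})^{2/3}$, where $c_A$ depends only on the alphabet size of $A$.*

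*Proof.* Since $\log t\le t-1$, the mean of the negative part of $D$ is at most the expected total variation distance between the two conditional laws. By Pinsker's inequality, this is at most $\sqrt{\iota/2}$. Hence $\mathsf E|D|\le\iota+\sqrt{2\iota}$. Hölder's inequality gives $\mathsf ED^2\le(\mathsf E|D|)^{2/3}(\mathsf ED^4)^{1/3}$, and (2) bounds the fourth moment. ∎

## Appendix B: Tied Channels

Fix $W_1$. Let $\mathscr C$ be the set of $W_2$ for which $I(U;Z)\le I(U;Y)$ whenever $I(X;Y)=C_1$. This set is convex because mutual information is convex in the channel. An interior point of $\mathscr C$ is a mixture of a member of $\mathscr C$, with weight $r<1$, and a channel whose output is independent of its input. It therefore satisfies $I(U;Z)\le rI(U;Y)$ and is not tied. So tied channels lie on the boundary of a convex set, which is Lebesgue-null.

To see that (6) can fail, let $Y=Z$ be the output of a binary erasure channel with erasure probability in $(0,1)$. Take $R_1^*,R_2^*>0$ with $R_1^*+R_2^*=C_1$. A point-to-point code [4] achieves any $L$ with $\mathsf P(G_3\ge L_1+L_2)=1-\epsilon$.

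For $p\in\mathscr P^*$ we have $G_3=G_1+G_2$ and $0<H(X|U)<\log2$. The latter implies that $\log p(X|U)$ is not constant, so the covariance of $(G_1,G_3)$, and hence of $(G_1,G_2)$, is nonsingular. Also $(1,1,0)\in\mathscr N$, so $t_1+t_2\le0$ on $\mathscr T$. Membership in the right side of (6) would therefore require
$$\max_{p\in\mathscr P^*,\ t\in\mathbb R}\mathsf P(G_1\ge L_1+t,\ G_2\ge L_2-t)\ge1-\epsilon.$$
The maximum is attained and is continuous in $L$, because the covariances form a compact set of nonsingular matrices and the probability vanishes uniformly as $|t|\to\infty$. But each such quadrant has probability strictly less than $\mathsf P(G_1+G_2\ge L_1+L_2)=1-\epsilon$. Thus this $L$ is achievable and lies outside the right side of (6).
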